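# ON ASYMPTOTIC ADMISSIBILITY AT INFINITE DISCRETE MIXTURES

Claude

*Autonomous unpublished manuscript*

Whether a best regular estimator in a mixture model can be improved depends on the shape of the tangent cone. We study Poisson mixtures and the normal Neyman–Scott model at mixing distributions whose atoms tend to infinity, under limit conditions on the density of the atoms and the decay of their weights. In each model these limits determine an explicit index. If the index exceeds 1, the tangent cone is linear, and every locally asymptotically minimax estimator for quadratic loss is equivalent to the usual one. If it is below 1, another estimator is strictly more concentrated in every local direction. For Poisson mixtures with separated atoms of positive density and exponentially small weights, the same index governs maximum likelihood. The fitted distribution is within $O_P(n^{-1/2-\delta})$ of the empirical distribution above the threshold, and at distance $n^{-1/2}$, up to logarithmic factors, below it.

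*AMS subject classifications.* 62G20, 62C15, 30D20.

*Key words and phrases.* Tangent cone, mixture model, local asymptotic admissibility, nonparametric maximum likelihood, Carlson's theorem.

## 1. Introduction

Van der Vaart (1989) proved the local asymptotic minimax (LAM) theorem for convex tangent cones and applied it to two examples. An empirical frequency in a Poisson mixture, and the usual variance estimator in the model of Neyman and Scott (1948), are LAM at every mixing distribution. If the tangent cone is linear, they are also asymptotically admissible. The standard sufficient condition for linearity is completeness of the component distributions indexed by any set of full mixing probability [Pfanzagl and Wefelmeyer (1982), Chapter 14, and van der Vaart (1988)]. In discussing this condition, his (3.6), van der Vaart (1989) observes that both it and its conclusion may fail when the support has no limit point. He does not determine when the conclusion fails.

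Work on maximum likelihood leaves a similar gap. Lambert and Tierney (1984) show that the fitted and empirical frequencies of a Poisson mixture are asymptotically equivalent if the mixing distribution has enough mass near zero; see also Tierney and Lambert (1984) and van de Geer (1997). For compact parameter sets, Zhang and Volgushev (2026) show that the likelihood ratio statistic is tight exactly when the support is finite. One might therefore expect the dividing line to run between finite and infinite supports.

We show that for unbounded supports it runs elsewhere, and that it depends on the weights. For instance, let the Poisson mean take the values $6,12,18,\dots$ with probabilities proportional to $q,q^2,q^3,\dots$, and put
$$q^*=\exp(6-2\pi^2/3)=0.560\ldots.$$
For $q>q^*$ every empirical frequency is asymptotically admissible for quadratic loss. For $q<q^*$ each can be improved for all bowl-shaped losses at once.

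The reason is that a linear inequality satisfied by all mixtures corresponds to an entire function that is nonnegative on the parameter set. The inequality is tight when this function has double zeros at the atoms. Square integrability limits its growth, and hence the density of its zeros.

The tools are classical. Lemma 4.1 is a finite form of Carlson's theorem, proved by Carleman's half-disc method [see Boas (1954), Chapter 9]. Products like the one used for the normal model occur in the Fock space examples of Ascensi, Lyubarskii and Seip (2009). That truncation at a linear inequality improves concentration is familiar from order restricted inference [Kelly (1989) and Hwang and Peddada (1994)].

The thresholds are stated in Section 2 and the result on maximum likelihood in Section 3. Section 4 contains the proofs. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(P)$, and $L_2^0(P)$ for its subspace of mean zero functions.

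## 2. Main results

We observe an i.i.d. sample of size $n$ from a member of a model $\mathscr P$. Fix $P\in\mathscr P$. A path $t\mapsto P_t\in\mathscr P$ has score $g\in L_2^0(P)$ if
$$\int\left[t^{-1}\left(dP_t^{1/2}-dP^{1/2}\right)-\tfrac12 g\,dP^{1/2}\right]^2\to0\qquad\text{as }t\downarrow0. \tag{2.1}$$
The tangent cone $T(P)$ consists of the scores of *all* such paths. Thus the improvements obtained below do not come from leaving out some directions.

In both models the functional $\kappa$ is real, and it has derivative $\langle\tilde\kappa,g\rangle$ along every path, where $\tilde\kappa$ is the canonical gradient. The usual estimator $T_n$ satisfies
$$\sqrt n\,(T_n-\kappa(P))=n^{-1/2}\sum_{i=1}^n\tilde\kappa(X_i). \tag{2.2}$$
Put $J=\langle\tilde\kappa,\tilde\kappa\rangle$. We compare $T_n$ with estimator sequences $T_n^*$ that have local limiting distributions:
$$\mathscr L_{P_{1/\sqrt n}}\left(\sqrt n\,\big(T_n^*-\kappa(P_{1/\sqrt n})\big)\right)\to L_g,\qquad g\in T(P). \tag{2.3}$$
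For $T_n$ itself every $L_g$ is the normal law $N_{0,J}$. The two possibilities of interest are the following.

**(A)** $T(P)$ is a linear space. Every $T_n^*$ satisfying (2.3) and $\sup_g\int x^2\,dL_g\le J$ has $\sqrt n(T_n^*-T_n)\to0$ in $P$-probability.

**(B)** $T(P)$ is not a linear space. Some $T_n^*$ satisfies (2.3) with
$$L_g[-r,r]>N_{0,J}[-r,r]\qquad\text{for all }r>0\text{ and all }g\in T(P).$$

Under (A), $T_n$ is locally asymptotically admissible for quadratic loss. Under (B), a single competitor has strictly smaller risk in every direction, for every symmetric bowl-shaped loss that has finite normal risk and is not almost everywhere constant.

Throughout, $0<z_1<z_2<\cdots$ tend to infinity, and $w_1,w_2,\dots$ are positive with sum 1.

First let $\mathscr P$ consist of all mixtures over $z\in(0,\infty)$ of the Poisson densities $p_z(x)=e^{-z}z^x/x!$. Fix an integer $a\ge0$, let $\kappa(P)=P(X=a)$ and let $T_n$ be the empirical frequency of $a$. Let $P$ have mixing distribution $\eta=\sum w_j\delta_{z_j}$. Suppose that for some $\alpha\ge1$, with $\rho=2\alpha/(1+\alpha)$,
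$$\frac{j}{z_j^{\rho}}\to\Delta\in(0,\infty),\qquad \frac{z_j-\log w_j}{z_j^{\alpha}}\to\mu\in(0,\infty]. \tag{2.4}$$

**THEOREM 2.1.** *In the Poisson mixture model let (2.4) hold, and set*
$$\tau=2\pi\rho\,\Delta\,(\alpha\mu)^{-1/(1+\alpha)}. \tag{2.5}$$
*For every $a$, (A) holds if $\tau>1$ and (B) holds if $\tau<1$. In the first case $T(P)=L_2^0(P)$.*

For $\alpha=1$ the atoms have ordinary density $\Delta$, we have $-z_j^{-1}\log w_j\to\mu-1$, and $\tau=2\pi\Delta/\sqrt\mu$. This covers exponential and heavier tails. For lighter tails the critical number of atoms below $R$ grows like $R^{2\alpha/(1+\alpha)}$.

Van der Vaart's completeness condition fails at every $\eta$ in the theorem. Indeed, by Weierstrass' theorem some nonzero real entire function vanishes at all $z_j$, and its derivatives at the origin form an unbiased estimator of zero on the support. The condition is therefore not necessary for linearity. Since $\tau$ involves the weights, no condition on the support alone is both necessary and sufficient.

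**EXAMPLE.** Let $z_j=dj$. For weights proportional to $j^{-2}$ we have $\mu=1$, so (A) holds if $d<2\pi$ and (B) if $d>2\pi$. For weights proportional to $1/j!$ we have $\mu=\infty$, so (B) holds for every $d$. For weights proportional to $q^j$ we have $\mu=1-d^{-1}\log q$, which gives the example of Section 1.

The role of $2\pi$ can be seen from the inequality $1-\cos z\ge0$. It says that a Poisson mixture gives at least as much mass to $\{2,6,10,\dots\}$ as to $\{4,8,12,\dots\}$. Equality holds precisely when $\eta$ is carried by the multiples of $2\pi$.

In the second model the observations are pairs $(X_i,Y_i)$. Given $Z_i$, the two coordinates are independent $N(Z_i,\theta)$ variables, and $Z_i$ has an arbitrary unknown distribution on $\mathbb R$. The functional is $\theta>0$, and $T_n=(2n)^{-1}\sum(X_i-Y_i)^2$. Let the mixing distribution of $P$ be $\sum w_j\delta_{z_j}$ or its symmetrization $\frac12\sum w_j(\delta_{z_j}+\delta_{-z_j})$. Suppose that
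$$\frac{j}{z_j^2}\to\Delta\in(0,\infty),\qquad \frac{-\log w_j}{z_j^2}\to\lambda\in[0,\infty]. \tag{2.6}$$

**THEOREM 2.2.** *In the Neyman–Scott model let (2.6) hold, and set*
$$\tau=2\pi\theta\Delta\left(1+\frac1{1+\lambda\theta}\right). \tag{2.7}$$
*Then (A) holds if $\tau>1$ and (B) holds if $\tau<1$.*

The index (2.7) increases from 0 to $\infty$ with $\theta$. Hence each of these mixing distributions has a critical variance, below which $T_n$ can be improved and above which it cannot.

**EXAMPLE.** Let $z_j=\sqrt j$. The critical variance is $1/(4\pi)$ for weights proportional to $j^{-2}$, and $1/(2\pi)$ for weights proportional to $1/j!$.

Neither theorem covers $\tau=1$. The competitor in (B) is $T_n$ plus a correction built for the given $P$, but it need not lose at any other fixed distribution. Apply the correction only when the empirical distribution function is uniformly within $n^{-1/4}$ of that of $P$. By contiguity this leaves the local limits at $P$ unchanged, and at every other point of the model it gives those of $T_n$.

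## 3. Maximum likelihood

Return to Poisson mixtures, and let $\bar p_n$ be the empirical probability function. Let $\hat p_n$ maximize the likelihood over all mixing distributions on $[0,\infty)$. Such a maximizer exists [Simar (1976)]. Write $\|\hat p_n-\bar p_n\|_1=\sum_x|\hat p_n(x)-\bar p_n(x)|$.

**THEOREM 3.1.** *Let (2.4) hold with $\alpha=1$ and $1<\mu\le\infty$, and suppose that $\inf_j(z_{j+1}-z_j)>0$. Put $\tau=2\pi\Delta/\sqrt\mu$.*

(i) *If $\tau>1$, then $\|\hat p_n-\bar p_n\|_1=O_P(n^{-1/2-\delta})$ for some $\delta>0$.*

(ii) *If $\tau<1$, there is a constant $c$ such that, with probability tending to 1,*
$$(\log n)^{-c}\le\sqrt n\,\|\hat p_n-\bar p_n\|_1\le4\log n.$$
*If moreover $2\pi\Delta<1$, then $\|\hat p_n-\bar p_n\|_1$ is not $o_P(n^{-1/2})$.*

In case (i) the maximum likelihood estimator of the expectation of any bounded function is asymptotically normal and best regular. This gives the equivalence of Lambert and Tierney (1984), in total variation and with a power rate, for mixing distributions with no mass near zero and no limit point in their support.

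Part (ii) shows that the threshold for a power rate is exact, and that infinite support does not ensure equivalence in total variation. We do not know whether the logarithm in the lower bound can be removed when $1\le2\pi\Delta<\sqrt\mu$.

## 4. Proofs

The letter $C$ denotes positive constants that may change from line to line. Complex numbers are written $z=u+iv$.

**LEMMA 4.1.** *Let $f$ be analytic for $u>0$ and continuous for $u\ge0$, with $|f(z)|\le e^{\sigma|z|}$ for some $\sigma>0$. Suppose that $f$ has zeros of order at least two at $0<t_1<\dots<t_m\le R$. Then, for $u>0$ and $|z|\le R$,*
$$\log|f(z)|\le\sigma|z|+u\left[\frac{2\sigma}\pi\log\frac{2R}{|z|}+2\sigma+\frac{4m}R-\sum_{j=1}^m\frac{4t_j}{(t_j+|z|)^2}\right]. \tag{4.1}$$
*In particular, $f\equiv0$ if it has such zeros along a sequence for which $j/t_j$ has a finite limit greater than $\sigma/(2\pi)$.*

**PROOF.** For $z=re^{i\psi}$ put
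$$U(z)=\frac{2\sigma}{\pi}\operatorname{Re}\left(z\log\frac{2R}z\right)=\frac{2\sigma}{\pi}\left(u\log\frac{2R}r+r\psi\sin\psi\right),\qquad W(z)=\sum_{j=1}^m\log\left|\frac{z+t_j}{z-t_j}\right|^2.$$
The function $H=\log|f|+W-U-(2\sigma+4m/R)u$ is subharmonic in the half-disc $u>0$, $r<2R$. On the imaginary axis $W=0$ and $U=\sigma r$. On the arc $r=2R$,
$$W=\sum_j\log\left(1+\frac{4ut_j}{|z-t_j|^2}\right)\le\frac{4mu}R,\qquad \sigma r-U\le2\sigma u.$$
The second inequality holds because, for $0\le\psi\le\pi/2$,
$$1-(2\psi/\pi)\sin\psi\le(1-2\psi/\pi)+(1-\sin\psi)\le2\cos\psi.$$
Thus $H\le0$ by the maximum principle. Now (4.1) follows from $\psi\sin\psi\le\pi/2$ and
$$W=-\sum_j\log\left(1-\frac{4ut_j}{|z+t_j|^2}\right)\ge\sum_j\frac{4ut_j}{(t_j+r)^2}.$$
For the last assertion, fix $z$ and use all $t_j\le R$. If $j/t_j\to\Delta$, the bracket in (4.1) is $(2\sigma/\pi-4\Delta+o(1))\log R$, which tends to $-\infty$. □

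In the opposite direction, if $j/t_j\to\Delta$, then for every $\sigma>2\pi\Delta$,
$$\Big|\prod_{j}\big(1-z^2/t_j^2\big)\Big|^2\le Ce^{\sigma|z|}. \tag{4.2}$$
To see this, take $\Delta<\Delta'<\sigma/(2\pi)$. All but finitely many factors are bounded in modulus by those of $\prod_j(1+\Delta'^2|z|^2/j^2)=\sinh(\pi\Delta'|z|)/(\pi\Delta'|z|)$.

**LEMMA 4.2.** (i) *$T(P)$ is closed in $L_2(P)$.*

(ii) *Let $P_t$ have score $g$. If $b_t\to b$ in $L_2(P)$ and $t\sup|b_t|\to0$, then $\int b_t\,d(P_t-P)=t\langle b,g\rangle+o(t)$.*

**PROOF.** Let $g_m\to g$ with $g_m\in T(P)$. Choose $t_m\downarrow0$ such that the integral in (2.1) for the $m$th path is below $1/m$ when $t\le t_m$. Following the $m$th path on $(t_{m+1},t_m]$ gives a path with score $g$. For (ii), integrate $b_t$ against
$$dP_t-dP=2\,dP^{1/2}\big(dP_t^{1/2}-dP^{1/2}\big)+\big(dP_t^{1/2}-dP^{1/2}\big)^2.$$
The first term gives $t\langle b,g\rangle+o(t)$, and the second gives $O(t^2\sup|b_t|)$. □

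**LEMMA 4.3.** (i) *If $T(P)$ is a linear space containing $\tilde\kappa$, then (A) holds.*

(ii) *Let $c\in L_2^0(P)$ satisfy $\langle c,g\rangle\ge0$ for all $g\in T(P)$, with strict inequality for some $g$. If $c$ is neither orthogonal nor proportional to $\tilde\kappa$, then (B) holds.*

**PROOF.** For one normal mean and quadratic loss, the observation is the unique minimax randomized estimator, by its admissibility [Blyth (1951)] and strict convexity. Theorem 2.6 of van der Vaart (1989) therefore applies. It states that if $T(P)$ contains the line through $\tilde\kappa$, then any sequence satisfying (2.3) and $\sup_g\int x^2\,dL_g\le J$ satisfies (2.2) up to $o_P(1)$. This proves (i).

In (ii), $T(P)$ is clearly not linear. Normalize $c$ to have norm 1, put $e=\langle c,\tilde\kappa\rangle$ and define
$$T_n^*=T_n+e\max\Big(-n^{-1}\sum_{i=1}^nc(X_i),\,0\Big).$$
By assumption $0<e^2<J$. Let $V\sim N(0,J-e^2)$ and $W\sim N(0,1)$ be independent. By Le Cam's third lemma, under $P_{1/\sqrt n}$,
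$$\Big(\sqrt n\,\big(T_n-\kappa(P_{1/\sqrt n})\big),\ n^{-1/2}\sum c(X_i)\Big)$$
converges in law to $(V+eW,\ W+\langle c,g\rangle)$. Hence (2.3) holds with $L_g$ the law of $V+e\max(W,-\langle c,g\rangle)$. The maximum is at most $|W|$ in absolute value, and strictly less with positive probability. The probability that $|V+y|\le r$ is strictly decreasing in $|y|$, so (B) follows. □

We shall use the following fact from the proof of Theorem 3.1 of van der Vaart (1989). In both models, moving mass linearly towards finitely many atoms gives a differentiable path. Its scores fill the convex cone $\mathscr C$ generated by the functions "component density divided by mixture density, minus one." In the normal model, the sum of an element of $\mathscr C$ and any multiple of the score for $\theta$ is again a score.

**PROOF OF THEOREM 2.1.** Let $p$ be the density of $P$. Put $\sigma_0=(\alpha\mu)^{1/(1+\alpha)}/\rho$, so that $\tau=2\pi\Delta/\sigma_0$, and define
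$$F_b(z)=\sum_{x\ge0}b(x)\frac{z^x}{x!},\qquad B_\sigma(x)=(\rho\sigma)^{x/\rho}(x!)^{1-1/\rho}.$$
Say that an entire function has type at most $\sigma$ if it is $O(\exp(\sigma'|z|^\rho))$ for every $\sigma'>\sigma$. The type of $\sum c_xz^x$ is $\limsup x|c_x|^{\rho/x}/(e\rho)$ [Boas (1954), Chapter 2]. By Stirling's formula, $F_b$ thus has type at most $\sigma$ if and only if $b=O(B_{\sigma'})$ for every $\sigma'>\sigma$.

We first show that
$$\big(B_\sigma(x)^2p(x)\big)^{1/x}\to(\sigma/\sigma_0)^{2/\rho}. \tag{4.3}$$
For $0<\mu'<\mu$, (2.4) gives
$$x!\,p(x)=\sum_jw_je^{-z_j}z_j^x\le C\max_{z>0}z^xe^{-\mu'z^\alpha}=C\left(\frac{x}{e\alpha\mu'}\right)^{x/\alpha}.$$
If $\mu<\infty$, choose $j=j(x)$ with $z_j\sim(x/(\alpha\mu))^{1/\alpha}$, which is possible because $z_{j+1}/z_j\to1$. That single term is $(x/(e\alpha\mu))^{x/\alpha}e^{o(x)}$. Since $2/\rho=1+1/\alpha$, Stirling's formula yields (4.3).

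*The case $\tau>1$.* The cone $\mathscr C$ is generated by the functions $g_z=p_z/p-1$, $z>0$. If it is not dense in $L_2^0(P)$, there is a nonzero $b\in L_2^0(P)$ such that
$$e^{-z}F_b(z)=\langle b,g_z\rangle\ge0,\qquad z>0.$$
We have $\sum w_je^{-z_j}F_b(z_j)=\int b\,dP=0$. Hence $F_b$ vanishes at each $z_j$, and by nonnegativity it does so to order at least two. Since $|b|\le Cp^{-1/2}$, (4.3) shows that $F_b$ has type at most $\sigma_0<2\pi\Delta$. Apply Lemma 4.1 to a multiple of $F_b(z^{1/\rho})$, with $t_j=z_j^\rho$. It gives $F_b\equiv0$ and so $b=0$, a contradiction. By Lemma 4.2(i), $T(P)=L_2^0(P)$, and Lemma 4.3(i) gives (A).

*The case $\tau<1$.* We need an entire function $F$ of type at most $2\pi\Delta$ such that
$$F(0)=1,\qquad F\ge0\text{ on }\mathbb R,\qquad F(z_j)=0\text{ for all }j. \tag{4.4}$$
For $\alpha=1$ take $F(z)=\prod(1-z^2/z_j^2)^2$ and use (4.2).

For $\alpha>1$ we have $1<\rho<2$, and we use the following theorem [Levin (1964), Chapter II, Theorem 1]. Let $\rho$ be nonintegral, and let a sequence of nonzero complex numbers have angular density $\nu$. That is, the number of its points with modulus at most $r$ and argument in an arc $I$ is $(\nu(I)+o(1))r^\rho$, whenever the endpoints of $I$ are not atoms of $\nu$. Then the indicator of its canonical product $G$ is the $2\pi$-periodic solution $H$ of $H''+\rho^2H=2\pi\rho\nu$, and the type of $G$ is $\max H$.

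Adjoin to $\{z_j\}$ a sequence with angular density $\frac12\rho\Delta\,d\psi$ on the arc $\pi/(2\rho)<|\psi|\le\pi$. Moduli proportional to $j^{1/\rho}$ and equidistributed arguments will do. The solution is then
$$H(\psi)=\pi\Delta\sin\big(\min(\rho|\psi|,\pi/2)\big),\qquad|\psi|\le\pi.$$
Thus $G$ has type $\pi\Delta$, and $F(z)=G(z)\overline{G(\bar z)}$ is as required.

For an integer $k\ge0$ define $b=b_k$ by $F_b(z)=z^kF(z)$. Then $b(x)=0$ for $x<k$, and $b(k)=k!$. Fix $\sigma\in(2\pi\Delta,\sigma_0)$ and write $B=B_\sigma$. By (4.3) there is $q<1$ such that
$$|b(x)|\le CB(x),\qquad B(x)^2p(x)\le Cq^{2x}.$$
So $b\in L_2(P)$, and $\int b\,dP=0$ by (4.4).

We claim that $\langle b,g\rangle\ge0$ for every $g\in T(P)$. If $B$ is bounded, this follows from Lemma 4.2(ii), since $b$ then has nonnegative mean under every mixture. Otherwise $b$ need not be integrable along a path, and we truncate it. The truncation rests on the inequality
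$$\sum_{x\le N}b(x)p_z(x)\ge-CN\,B(N)\,p_z(N),\qquad z\ge0,\ N\ge1. \tag{4.5}$$

To prove (4.5) we may take $z>0$. Put $s_x=B(x)p_z(x)$ and $y=(\rho\sigma)^{1/\rho}z$, so that $s_{x+1}/s_x=y(x+1)^{-1/\rho}$. The left side of (4.5) is at least $-C\sum_{x\le N}s_x$. Because $F_b(z)\ge0$, it is also at least $-C\sum_{x>N}s_x$. If $y\ge N^{1/\rho}$, the first sum is at most $(N+1)s_N$. If $y<N^{1/\rho}$, the second is at most
$$s_N\sum_{l\ge1}\Big(\frac N{N+1}\Big)^{l/\rho}\le\rho(N+1)s_N.$$
This proves (4.5). By integration it holds with any mixture density in place of $p_z$.

Now let $P_t$ have score $g$, and suppose that $B$ is unbounded. Then $B$ is eventually increasing, and $B(x+1)/B(x)=O(x)$. Let $N=N(t)$ be the largest integer with $tB(N)\le q^{N/2}$. As $t\downarrow0$ we have $N\to\infty$ and $tB(N)\ge q^{N/2}/(CN)$. Consequently
$$tNB(N)\to0,\qquad N\sum_{x\ge N}B(x)p(x)\le\frac{CNq^{2N}}{B(N)}=o(t).$$
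By (2.1), $P_t(X=N)\le2p(N)+O(t^2)$. Therefore (4.5) gives $\int b1_{\{x\le N\}}\,dP_t\ge-o(t)$, while $\int b1_{\{x\le N\}}\,dP=o(t)$. Lemma 4.2(ii), applied to $b1_{\{x\le N\}}$, proves the claim.

Finally take $k=a$. We have $\langle b,g_z\rangle>0$ whenever $F(z)>0$. Since $\tilde\kappa=1_{\{a\}}-p(a)$, we also have $\langle b,\tilde\kappa\rangle=a!\,p(a)\ne0$. Moreover, $b$ is not proportional to $\tilde\kappa$, because $F_{\tilde\kappa}(z)=z^a/a!-p(a)e^z$ has only finitely many positive zeros. Lemma 4.3(ii) gives (B). □

**PROOF OF THEOREM 2.2.** With $\theta$ the variance at $P$, put
$$D=(X-Y)/\sqrt{2\theta},\qquad S=(X+Y)/\sqrt{2\theta}.$$
Let $\phi_s$ be the $N(0,s)$ density and $\phi=\phi_1$. Under a member of the model with variance $s\theta$, the variables $D$ and $S$ are independent, $D$ has density $\phi_s$, and the density of $S$ is a location mixture of $\phi_s$.

Along a path with score $g$ and variances $s_t\theta$ we thus have
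$$E_te^{iyD+iy'S}=e^{-y^2s_t/2}\,E_te^{iy'S},\qquad y,y'\in\mathbb R.$$
The expectations are differentiable at $t=0$ by Lemma 4.2(ii). Taking $y'=0$ shows that $s_t=1+t\dot s+o(t)$ for some $\dot s$. Differentiation and uniqueness of Fourier transforms then give
$$g=\tfrac12\dot s\,(D^2-1)+E(g\mid S),\qquad \dot s=\langle D^2-1,g\rangle. \tag{4.6}$$
So $\tilde\kappa=\theta(D^2-1)$ is a gradient along every path. Also, $T(P)$ lies in the space $\mathscr T$ spanned by $D^2-1$ and the functions of $S$ in $L_2^0(P)$.

Under $P$ the density of $S$ is $p(x)=\int\phi(x-\zeta)\,d\nu(\zeta)$. Here $\nu$ has atoms $\zeta_j=(2/\theta)^{1/2}z_j$, and also $-\zeta_j$ in the symmetric case. Put $\gamma=\lambda\theta/(1+\lambda\theta)$ and $\chi=\gamma/(2-\gamma)$, both in $[0,1]$. Then
$$j/\zeta_j^2\to\theta\Delta/2,\qquad\tau=4\pi\theta\Delta/(1+\chi).$$
For $0<\gamma'<\gamma$ and for $\gamma''>\gamma$, respectively,
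$$p(x)\le Ce^{-\gamma'x^2/2}\quad(x\in\mathbb R),\qquad p(x)\ge C^{-1}e^{-\gamma''x^2/2}\quad(x\ge0). \tag{4.7}$$
The first bound follows from (2.6) and $(x-\zeta)^2\ge\gamma'x^2-\gamma'\zeta^2/(1-\gamma')$. For the second, keep a single atom: one with $\zeta_j\sim(1-\gamma)x$ if $\lambda<\infty$, and $\zeta_1$ if $\lambda=\infty$. We shall also use the identity
$$\tfrac12(\chi u^2+v^2)=\tfrac14(1+\chi)|z|^2-\tfrac14(1-\chi)\operatorname{Re}z^2. \tag{4.8}$$

*The case $\tau>1$.* Let $b(S)\in L_2^0(P)$ have nonnegative inner product with every element of $\mathscr C$. The entire function $F(z)=\int b(x)\phi(x-z)\,dx$ is then nonnegative on $\mathbb R$ and has $\nu$-integral zero. So it has zeros of order at least two at the $\zeta_j$.

Choose $\gamma''\in(\gamma,2)$ such that $\chi''=\gamma''/(2-\gamma'')$ satisfies $(1+\chi'')/4<\pi\theta\Delta$. For $u\ge0$, the Cauchy–Schwarz inequality gives
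$$|F(z)|^2\le Ce^{v^2}\int\frac{\phi(x-u)^2}{p(x)}\,dx\le C\exp(\chi''u^2+v^2).$$
Here we used (4.7) for $x\ge0$. The integral over $x<0$ is bounded, since there $\phi(x-u)\le\phi(x)$ and $p(x)\ge\frac12w_1\phi(x-\zeta_1)$.

By (4.8) with $\chi''$ in place of $\chi$, the function $e^{(1-\chi'')z/4}F(\sqrt z)$ is $O(e^{(1+\chi'')|z|/4})$ in the right half-plane. Lemma 4.1, with $t_j=\zeta_j^2$, shows that $F\equiv0$. Hence $b=0$ by uniqueness of Laplace transforms.

Thus $\mathscr C$ is dense in the mean zero functions of $S$. The score for $\theta$ is $(D^2-1)/(2\theta)$ plus a function of $S$. Lemma 4.2(i) now gives $T(P)=\mathscr T$, and (A) follows from Lemma 4.3(i).

*The case $\tau<1$.* Define
$$F(z)=e^{-(1-\chi)z^2/4}\prod_j\big(1-z^4/\zeta_j^4\big)^2.$$
This function is nonnegative on $\mathbb R$, with $F(\pm\zeta_j)=0$ and $F''(\pm\zeta_j)>0$. By (4.2) and (4.8), for some $\varepsilon\in(0,1)$,
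$$|F(z)|\le C\exp\big(\tfrac12(\chi u^2+v^2)-\varepsilon|z|^2\big). \tag{4.9}$$
For real $x$ and complex $s$ with $|1/s-1|<\varepsilon/9$, put
$$b_s(x)=(2\pi s)^{-1/2}\int F(u+iv)\exp\frac{(u+iv-x)^2}{2s}\,dv.$$
By Cauchy's theorem this does not depend on $u$.

First choose $u=x/(1+\chi)$. Then $|x|\le2|u|$, $|z-x|\le3|z|$ and $\chi u^2+(u-x)^2=\gamma x^2/2$. The integrand is therefore bounded by $C\exp(\gamma x^2/4-\varepsilon|z|^2/2)$. It follows that
$$|b_s(x)|\le Ce^{\beta x^2}\qquad\text{for some }\beta<\gamma/4, \tag{4.10}$$
uniformly in $s$. Since $b_s(x)$ is analytic in $s$, its $s$-derivative obeys a bound of the same form near $s=1$. If $\gamma>0$, we may take $\beta>0$.

Next let $s$ be real and choose $u=x$. Then $b_s(x)=\int F(x+iv)\phi_s(v)\,dv$, which is real. For real $\zeta$, the mean value property of $F$ gives
$$\int b_s(x)\phi_s(x-\zeta)\,dx=\iint F(x+iv)\phi_s(x-\zeta)\phi_s(v)\,dx\,dv=F(\zeta)\ge0. \tag{4.11}$$
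The double integral converges absolutely by (4.9), because $\chi\le1$.

By (4.7), (4.10) and (4.11), $b_1(S)\in L_2^0(P)$. Differentiate (4.11) at $s=1$, using $\partial\phi_s/\partial s=\phi_s''/2$, and integrate with respect to $\nu$. The bound on the $s$-derivative of $b_s$ justifies these steps. We obtain
$$\int b_s(x)p(x)\,dx=-m(s-1)+o(s-1),\qquad m=\tfrac12\int F''\,d\nu\in(0,\infty). \tag{4.12}$$

We claim that $c=b_1(S)-m(D^2-1)$ satisfies $\langle c,g\rangle\ge0$ for every $g\in T(P)$. Let $P_t$ have score $g$, and let $p_t$ be the density of $S$ under $P_t$. It suffices to find $N=N(t)\to\infty$, possibly infinite, such that $f_t=b_{s_t}(S)1_{\{|S|\le N\}}$ satisfies
$$t\sup|f_t|\to0,\qquad\int f_t\,dP_t\ge-o(t),\qquad\int_{|x|>N}|b_{s_t}|\,p\,dx=o(t). \tag{4.13}$$
Indeed, $f_t\to b_1(S)$ in $L_2(P)$ by dominated convergence. Lemma 4.2(ii) and (4.12) then give $\langle b_1(S),g\rangle-m\dot s\ge0$, which is the claim by (4.6).

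If $\gamma=0$, the $b_s$ are uniformly bounded and $N=\infty$ will do. Suppose that $\gamma>0$. The function $\omega(x)=e^{\beta x^2}\phi_s(x-\zeta)$ is a multiple of a normal density with variance at most 3. If its mode lies in $[-N,N]$, its integral outside this interval is at most $C(\omega(N)+\omega(-N))$, by Mills' ratio. Otherwise the same bound holds for its integral over the interval. In either case (4.10) and (4.11) give
$$\int_{-N}^Nb_s(x)\phi_s(x-\zeta)\,dx\ge-C\big(\omega(N)+\omega(-N)\big).$$
Mixing over $\zeta$, we find
$$\int f_t\,dP_t\ge-Ce^{\beta N^2}\big(p_t(N)+p_t(-N)\big). \tag{4.14}$$

Choose $\gamma'\in(4\beta,\gamma)$ and define $M>0$ by $e^{-\gamma'M^2/4}=t$. By (2.1) and (4.7),
$$P_t(|S|>M)\le2P(|S|>M)+O(t^2)=O(t^2).$$
Hence some $N\in[M,M+1]$ has $p_t(N)+p_t(-N)=O(t^2)$. Since $e^{\beta(M+1)^2}=o(1/t)$, the first two parts of (4.13) follow from (4.10) and (4.14). The integral in the third part is $O(e^{\beta M^2}t^2)=o(t)$, by (4.7). This proves the claim.

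For $g=\phi(S-\zeta)/p(S)-1$ we have $\langle c,g\rangle=F(\zeta)$, which is positive at $\zeta=0$. In particular $b_1\ne0$, so $c$ is not proportional to $\tilde\kappa$. Also $\langle c,\tilde\kappa\rangle=-2m\theta\ne0$. Lemma 4.3(ii) gives (B). □

**PROOF OF THEOREM 3.1.** Write $\hat p=\hat p_n$ and $\bar p=\bar p_n$, and keep the notation of the proof of Theorem 2.1. Now $B_\sigma(x)=\sigma^x$, and (4.3) says that $p(x)^{1/x}\to1/\mu<1$. Therefore
$$E\sum_x\big(\sqrt{\bar p}-\sqrt p\big)^2\le\sum_x\min\big(1/n,\,2p(x)\big)=O(n^{-1}\log n).$$
Put $h=n^{-1/2}\log n$. We work with large $n$ on the event $\sum(\sqrt{\bar p}-\sqrt p)^2\le h^2$, whose probability tends to 1. On this event some observation is nonzero, so $\hat p$ is positive everywhere.

Differentiating the likelihood towards a point mass gives the usual gradient inequality [Lindsay (1983)]
$$\sum_x\frac{\bar p(x)}{\hat p(x)}\,p_z(x)\le1,\qquad z\ge0. \tag{4.15}$$
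Thus $\hat b=1-\bar p/\hat p$ has $F_{\hat b}\ge0$ on $[0,\infty)$. Since $\sum_jw_je^{-z_j}F_{\hat b}(z_j)=1-\sum p\bar p/\hat p$, expanding the squares shows that
$$\sum_jw_je^{-z_j}F_{\hat b}(z_j)+\sum_x\frac{(\hat p-\sqrt{p\bar p})^2}{\hat p}=\sum_x\big(\sqrt{\bar p}-\sqrt p\big)^2\le h^2. \tag{4.16}$$
All terms on the left are nonnegative. The second sum is at least $\sum(\sqrt{\hat p}-(p\bar p)^{1/4})^2$, and $(p\bar p)^{1/4}$ lies between $\sqrt p$ and $\sqrt{\bar p}$. Hence, in the norm of $\ell_2$,
$$\big\|\sqrt{\hat p}-\sqrt p\big\|_2\le2h,\qquad\big\|\sqrt{\hat p}-\sqrt{\bar p}\big\|_2\le2h. \tag{4.17}$$
In particular $\|\hat p-\bar p\|_1\le4h$, which is the upper bound in (ii).

*Proof of* (i). If $\sqrt{p(x)}\ge4h$, then (4.17) gives $|\hat b(x)|\le12h/\sqrt{p(x)}$. For the other $x$, (4.15) with $z=x$ gives $|\hat b(x)|\le1/p_x(x)\le C\sqrt{x+1}$. Thus
$$|\hat b(x)|\le Ch\sqrt{(x+1)/p(x)}\qquad\text{for all }x.$$
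Fix $\sigma\in(\sqrt\mu,2\pi\Delta)$. There is a constant $C_1\ge1$ with $|\hat b(x)|\le C_1h\sigma^x$. So $f=F_{\hat b}/(C_1h)$ satisfies $|f(z)|\le e^{\sigma|z|}$.

By (4.16) and (2.4), $0\le f(z_j)\le he^{Cz_j}$. Cauchy's estimate bounds $|f''|$ by $Ce^{\sigma z_j}$ within distance 1 of $z_j$. Taylor expansion of the inequalities $f(z_j\pm\sqrt h)\ge0$ now gives
$$|f'(z_j)|\le C\sqrt h\,e^{Cz_j}.$$

We turn these approximate double zeros into exact ones. For large $R$, let $z_1,\dots,z_m$ be the atoms in $(0,R]$, so that $m\le CR$. Let $l_1,\dots,l_m$ be their Lagrange polynomials. The polynomial
$$Q(z)=\sum_{j=1}^m\Big[f(z_j)+\big(f'(z_j)-2l_j'(z_j)f(z_j)\big)(z-z_j)\Big]l_j(z)^2$$
has the same values and first derivatives as $f$ at these atoms. With $d=\inf(z_{j+1}-z_j)$ we have $|l_j'(z_j)|\le m/d$ and
$$|l_j(z)|\le\frac{(|z|+R)^{m-1}}{d^{m-1}(j-1)!\,(m-j)!}\le\frac{(2(|z|+R)/d)^{m-1}}{(m-1)!}\le\Big(\frac8{\sigma d}\Big)^{m-1}e^{\sigma(|z|+R)/4}.$$
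It follows that $|Q(z)|\le\sqrt h\,e^{C_2R}e^{\sigma|z|}$ for a constant $C_2$. Choose $R$ by
$$\sqrt h\,e^{(C_2+\sigma+1)R}=1,$$
so that $R$ is of exact order $\log n$. Then $|Q|\le e^{-R}$ on $|z|\le R$, and $f_0=(f-Q)/2$ satisfies the hypotheses of Lemma 4.1 with $t_j=z_j$.

On the circle $|z|=\varepsilon R$, the bracket in (4.1) converges as $R\to\infty$ to
$$\frac{2\sigma}\pi\log\frac2\varepsilon+2\sigma+4\Delta-4\Delta\int_0^1\frac{y\,dy}{(y+\varepsilon)^2}.$$
This tends to $-\infty$ as $\varepsilon\downarrow0$, because $\sigma<2\pi\Delta$. Fix $\varepsilon\in(0,1)$ such that the bracket is eventually below $-3\pi(\sigma+1)$, and put $r=\varepsilon R$. On the whole circle $|z|=r$ we then have
$$\log|f_0(z)|-\sigma r\le-3\pi(\sigma+1)\max(u,0).$$
The mean of $\max(u,0)$ over the circle is $r/\pi$. For $|z|\le r/2$, the Poisson kernel relative to the uniform distribution on the circle is at least $1/3$. By subharmonicity, $\log|f_0|\le-r$ on this smaller disc, and so $|f|\le3e^{-r}$ there.

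For $x\le r/2$, Cauchy's estimate now gives
$$|\hat b(x)|\le3C_1h\,e^{-r}\,x!\,(r/2)^{-x}\le3C_1h\,e^{-r}.$$
Use $|\hat p-\bar p|=|\hat b|\hat p$ for these $x$, and (4.17) with the Cauchy–Schwarz inequality for the rest. This yields
$$\|\hat p-\bar p\|_1\le3C_1h\,e^{-r}+2h\big(2P(X>r/2)^{1/2}+3h\big).$$
The tail of $P$ is exponentially small and $r$ is of exact order $\log n$. This proves (i).

*Proof of* (ii). Choose $\sigma$ with $\max(1,2\pi\Delta)<\sigma<\sqrt\mu$, and then $q\in(1/\mu,\sigma^{-2})$. Put
$$N=\left\lceil\frac{\log n}{\log(1/q)}\right\rceil,\qquad K=\left\lceil\frac{2\log\log n}{\log(1/(\sigma\sqrt q))}\right\rceil.$$
Then $\sigma^N=O(n^{1/2-\delta})$ and $\sigma^K=O((\log n)^{c_0})$ for some positive $\delta$ and $c_0$. Also $P(X>N)=o(1/n)$, so we may assume that no observation exceeds $N$.

Let $b$ be any of the functions $b_k$ constructed after (4.4). By (4.17), $\hat p(N)=O(h^2)$. So (4.5) gives
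$$\sum_{x\le N}b(x)\hat p(x)\ge-CN\sigma^Nh^2=-o(n^{-1/2}).$$
Again by (4.17), $|\hat p-\bar p|\le2h(2\sqrt p+3h)$ pointwise. Hence
$$\sum_{K<x\le N}|b|\,|\hat p-\bar p|\le Ch(\sigma\sqrt q)^K+Ch^2\sigma^N=o(n^{-1/2}).$$
Together these bounds give
$$-n^{-1/2}\sum_{i=1}^nb(X_i)\le C(\log n)^{c_0}\sqrt n\,\|\hat p-\bar p\|_1+o(1), \tag{4.18}$$
where $C$ may depend on $k$ but $c_0$ does not.

Since $b_k$ vanishes on $\{0,\dots,k-1\}$, the normalized functions $b_k/\langle b_k,b_k\rangle^{1/2}$ tend weakly to zero. For any $m$ we can therefore choose $m$ of them whose Gram matrix is arbitrarily close to the identity. By the central limit theorem, they and an $\varepsilon>0$ can be chosen so that, with limiting probability at least $1-2^{1-m}$, the left side of (4.18) exceeds $\varepsilon$ for one of them. As $m$ is arbitrary, the lower bound in (ii) holds with $c=c_0+1$.

Finally, if $2\pi\Delta<1$, then $b_0$ is bounded and $\sum b_0\hat p\ge0$. Thus
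$$\sup|b_0|\,\sqrt n\,\|\hat p-\bar p\|_1\ge-n^{-1/2}\sum_{i=1}^nb_0(X_i).$$
The right side has a nondegenerate normal limit, which proves the last assertion. □

## REFERENCES

ASCENSI, G., LYUBARSKII, YU. and SEIP, K. (2009). Phase space distribution of Gabor expansions. *Appl. Comput. Harmon. Anal.* **26** 277–282.

BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

BOAS, R. P. (1954). *Entire Functions.* Academic Press, New York.

HWANG, J. T. G. and PEDDADA, S. D. (1994). Confidence interval estimation subject to order restrictions. *Ann. Statist.* **22** 67–93.

KELLY, R. E. (1989). Stochastic reduction of loss in estimating normal means by isotonic regression. *Ann. Statist.* **17** 937–940.

LAMBERT, D. and TIERNEY, L. (1984). Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. *Ann. Statist.* **12** 1388–1399.

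LEVIN, B. YA. (1964). *Distribution of Zeros of Entire Functions.* Amer. Math. Soc., Providence, R.I.

LINDSAY, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

NEYMAN, J. and SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

PFANZAGL, J. and WEFELMEYER, W. (1982). *Contributions to a General Asymptotic Statistical Theory. Lecture Notes in Statist.* **13**. Springer, New York.

SIMAR, L. (1976). Maximum likelihood estimation of a compound Poisson process. *Ann. Statist.* **4** 1200–1209.

TIERNEY, L. and LAMBERT, D. (1984). Asymptotic efficiency of estimators of functionals of mixed distributions. *Ann. Statist.* **12** 1380–1387.

VAN DE GEER, S. (1997). Asymptotic normality in mixture models. *ESAIM Probab. Statist.* **1** 17–33.

VAN DER VAART, A. W. (1988). Estimating a real parameter in a class of semiparametric models. *Ann. Statist.* **16** 1450–1474.

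VAN DER VAART, A. W. (1989). On the asymptotic information bound. *Ann. Statist.* **17** 1487–1500.

ZHANG, Y. and VOLGUSHEV, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. Preprint, arXiv:2604.12087.
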